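# Minimax interpolation with unknown smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golubev and Krymova found the asymptotic minimax mean square error for interpolating a univariate function from a Sobolev ball on a randomly shifted equidistant grid, when the order of smoothness $m$ is known. We find the exact price of not knowing $m$ in the same regime, where the interval grows and the density of the points is fixed. Among all randomized methods whose points are chosen before the function is observed, the smallest possible loss factor, in the worst case over $m\ge1$, is 4. If $o(n)$ of the $n$ points may be chosen sequentially, it is 1. In both cases an optimal method must use an asymptotically equidistant design.

## 1. Introduction

This paper is about the reconstruction of a smooth function on $[0,T]$ from $n$ exact values.

Suppose that the mean square of $f^{(m)}$ is at most $L$ and that the points form a randomly shifted grid with step $h$. Golubev and Krymova [9] showed that the minimax mean square error tends to

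$$\rho_h(m,L)=\frac L2\Big(\frac h\pi\Big)^{2m}$$

as $T\to\infty$. They found the same value for stationary Gaussian processes, and a multivariate version for $m=1$ is given in [14]. In these results the design is a grid, and the interpolation kernel is tuned to $m$.

In practice $m$ is unknown. For filtering in white noise this costs nothing, since Pinsker's constant [12] is attained adaptively [7]. For exact data, the search for universal formulas goes back at least to Babuška [3]. Recent results on universal sampling recovery, such as [1], concern rates of convergence; see [10] for a survey of sampling recovery.

Our aim is to find the exact cost of not knowing $m$ when both the design and the estimate are free. In the worst case over $m$, the cost is a factor 4 if the points are chosen in advance. It disappears if a vanishing fraction of the points is chosen sequentially. These points are placed according to the squared difference of two interpolants, a quantity of the kind proposed in [9] for accuracy evaluation.

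The main work is in the lower bounds, which cover arbitrary random designs and nonlinear estimates. We bound the loss at high smoothness by an exponential moment of the logarithmic potential of the design, and show that only the equidistant grid minimizes this moment.

## 2. Interpolation of functions of unknown smoothness

Fix $h>0$ and put $T=nh$. For integers $m\ge1$ consider the balls of real functions

$$\mathscr W_T^m(L)=\Big\{f\in H^m(\mathbb R):\ \int[f^{(m)}(x)]^2dx\le LT,\ \ \operatorname{supp}f\subset[0,T]\Big\}.$$

A *method* is a sequence of measurable randomized procedures. The $n$th procedure evaluates $f$ at no more than $n$ points of $[0,T]$ and returns $\tilde f_n\in L^2[0,T]$.

A method is *one-stage* if its random set of points $X_n$ does not depend on $f$. It is *two-stage* if such a design $X_n$ is followed by at most $k_n=o(n)$ points, each of which may depend on all earlier values. One-stage methods are thus a special case of two-stage methods. The *loss factor* of a method is

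$$\kappa(m)=\sup_{L>0}\ \limsup_{n\to\infty}\ \frac1{\rho_h(m,L)}\sup_{f\in\mathscr W_T^m(L)}\mathbf E\,\frac1T\int_0^T[f(x)-\tilde f_n(x)]^2dx .$$

If the method commutes with multiplication of $f$ by positive constants, then after rescaling to $[0,1]$, $\kappa(m)$ is the best asymptotic constant in

$$\mathbf E\|f-\tilde f_n\|^2\le\tfrac12\kappa(m)(\pi n)^{-2m}\|f^{(m)}\|^2 .$$

Let $U_n$ be uniform on $[0,T]$ and independent of the method. Then $\Xi_n=X_n-U_n$ is the design seen from a typical location. We call the design *asymptotically equidistant* if $\Xi_n$ converges in law, in the vague topology, to $h\mathbb Z+\zeta$, where $\zeta$ is uniform on $[0,h]$.

**Theorem 1** *Over all one-stage methods,*

$$\min\ \sup_{m\ge1}\kappa(m)=4 .$$

*The minimum is attained by sinc interpolation on the randomly shifted grid. If a one-stage method has $\limsup_{m\to\infty}\kappa(m)\le4$, then its design is asymptotically equidistant and $\kappa(m)\ge4$ for every $m\ge1$.*

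**Theorem 2** *Over all two-stage methods,*

$$\min\ \sup_{m\ge1}\kappa(m)=1 .$$

*The minimum is attained with $k_n\to\infty$ arbitrarily slowly. Even if everything except $X_n$ is allowed to depend on $m$ and $L$, we have $\liminf_{m\to\infty}\kappa(m)\ge1$, with equality only if $X_n$ is asymptotically equidistant.*

In the proofs we take $h=1$ and $T=n$, which amounts to a change of scale. We write $\|\cdot\|$ for the $L^2$ norm, and

$$\|f\|_m=\pi^{-m}\|f^{(m)}\|,\qquad \hat f(\omega)=\int f(x)e^{-i\omega x}dx .$$

## 3. Interpolation on the equidistant grid

For asymptotically equidistant designs, all attainable loss factors can be described.

**Theorem 3** *Let $\gamma_m\in[0,\infty]$, $m\ge1$, not all be infinite. A one-stage method with an asymptotically equidistant design and with $\kappa(m)\le\gamma_m$ for all $m$ exists if and only if*

$$\sqrt{\gamma_m}\,(1+t)^m+\sqrt{\gamma_{m'}}\,(1-t)^{m'}\ge2\qquad\text{for all } m,m'\ge1,\ 0<t<1. \tag{1}$$

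For example, the best common factor for $m=1$ and $m=2$ is $64/49$. We prove sufficiency here and necessity in Section 5.

*Proof of sufficiency.* Let $\Phi:[0,\infty)\to[0,1]$ vanish on $[2,\infty)$ and satisfy $\Phi(v)+\Phi(2-v)=1$ on $[0,2]$. Put

$$\bar f(x)=\sum_kK(x-k-\zeta)f(k+\zeta),\qquad\hat K(\omega)=\Phi(|\omega|/\pi).$$

As a function of $\zeta$, the sum $\sum_kf(k+\zeta)e^{-i\omega(k+\zeta)}$ has Fourier coefficients $\hat f(\omega+2\pi j)$. Parseval's identity therefore gives the known formula (cf. [4, 9])

$$\mathbf E\|f-\bar f\|^2=\frac1{2\pi}\int\mathcal E(|\omega|/\pi)|\hat f(\omega)|^2d\omega,\qquad
\mathcal E(v)=[1-\Phi(v)]^2+\sum_{j\ne0}\Phi(|v+2j|)^2 . \tag{2}$$

Here $\mathcal E=2(1-\Phi)^2$ on $[0,2]$, and $\mathcal E\le2$ everywhere.

Set $a(v)=\frac12\inf_m\sqrt{\gamma_m}\,v^m$. Condition (1) implies $\gamma_m\ge1$ and $a(v)+a(2-v)\ge1$ on $(0,2)$. On this interval take

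$$\Phi(v)=\frac{a(2-v)}{a(v)+a(2-v)} .$$

Then $1-\Phi\le a$, so $\mathcal E(v)\le\frac12\gamma_mv^{2m}$ for $v<2$. For $v\ge2$ the same bound follows from $\mathcal E\le2$. Hence $\mathbf E\|f-\bar f\|^2\le\frac12\gamma_m\|f\|_m^2$ for all $m$. ∎

The choice $\gamma_m\equiv4$ gives $K(x)=\sin(\pi x)/(\pi x)$ and proves the upper bound in Theorem 1. Taking $\gamma_m=1$ for one $m$, and $\infty$ for the others, gives an interpolant $\bar f_m$ with

$$\Phi_m(v)=\frac{(2-v)^m}{v^m+(2-v)^m},\qquad\mathbf E\|f-\bar f_m\|^2\le\tfrac12\|f\|_m^2 . \tag{3}$$

This recovers the upper bound of [9].

## 4. Sequential algorithm

We now prove the upper bound in Theorem 2. The basic step is optimally weighted least squares [6] on a one-dimensional space. Norms in this section are taken over $[0,T]$.

Let $M\to\infty$ with $M^3=o(n)$. Compute $\bar f_1,\dots,\bar f_M$ from the shifted grid with step $h'=n/(n-M^3)$, and put $g_1=\bar f_1$. For $j=2,\dots,M$ let $d=\bar f_j-g_{j-1}$. If $d=0$, put $g_j=g_{j-1}$. Otherwise draw $M^2$ independent points $t_i$ with density $d^2/\|d\|^2$ and put

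$$g_j=g_{j-1}+\hat\theta d,\qquad\hat\theta=\frac1{M^2}\sum_i\frac{f(t_i)-g_{j-1}(t_i)}{d(t_i)} .$$

The output is $g_M$, and at most $n$ values are used.

Let $\theta$ minimize $\|f-g_{j-1}-\theta d\|$, and let $e$ be the residual. Given the past, $\hat\theta-\theta$ is an average of $M^2$ independent copies of $e(t_1)/d(t_1)$. This variable has mean zero and variance at most $\|e\|^2/\|d\|^2$. Since $e\perp d$,

$$\mathbf E\big[\|f-g_j\|^2\mid\text{past}\big]\le(1+M^{-2})\|e\|^2\le(1+M^{-2})\min\big\{\|f-g_{j-1}\|^2,\|f-\bar f_j\|^2\big\}.$$

Iterating and using (3), we obtain

$$\mathbf E\|f-g_M\|^2\le\tfrac12e^{1/M}(h'/\pi)^{2m}\|f^{(m)}\|^2,\qquad m\le M .$$

Since $h'\to1$, this gives $\kappa(m)\le1$ for every $m$.

## 5. Two lower bounds for the risk

In Sections 5 and 7, Gaussian processes are centered and stationary. They have covariance $(2\pi)^{-1}\int F(\omega)e^{i\omega x}d\omega$, where $F$ is bounded and decays at least exponentially. For such a process $Z$ put

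$$J_m(Z)=\pi^{-2m}\mathbf E[Z^{(m)}(0)]^2,\qquad|g|_Z^2=\frac1{2\pi}\int\frac{|\hat g(\omega)|^2}{F(\omega)}d\omega .$$

Thus $|\cdot|_Z$ is the Cameron–Martin norm. Let $\sigma_Z^2(X)$ be the conditional variance of $Z(0)$ given the values of $Z$ on $X$. We use two standard facts:

- If $g\ne0$ vanishes on $X$, then $\sigma_Z^2(X)\ge g(0)^2/|g|_Z^2$.
- The total variation distance between the laws of $Z$ and $Z+g$ is at most $\min(1,|g|_Z)$.

Let $\chi_n$ be smooth, supported in $[0,n]$ and equal to 1 on $[1,n-1]$, with each derivative bounded uniformly in $n$. The first lemma follows Pinsker's Bayesian argument [12].

**Lemma 1** *For a two-stage method, in which everything except $X_n$ may depend on $m$ and $L$,*

$$\tfrac12\kappa(m)J_m(Z)\ge\limsup_{n\to\infty}\mathbf E\,\sigma_Z^2(\Xi_n).$$

*Proof.* Fix $L>\pi^{2m}J_m(Z)$ and apply the method to $f=\chi_nZ$. By the law of large numbers, the event $\Omega_n=\{f\in\mathscr W_n^m(L)\}$ has probability tending to 1.

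Condition on the randomness of the method and on the values of $Z$ at all the points used. Then $Z$ is Gaussian in $L^2[1,n-1]$, with covariance operator $\Sigma_n\le\|F\|_\infty I$ and $\operatorname{tr}\Sigma_n=O(n)$. Each sequential observation subtracts from the covariance a rank-one operator of norm at most $\|F\|_\infty$. Therefore

$$\mathbf E\operatorname{tr}\Sigma_n\ge n\,\mathbf E\sigma_Z^2(\Xi_n)-k_n\|F\|_\infty-O(1).$$

By Anderson's inequality, the squared error of any estimate is conditionally stochastically at least that of the conditional mean. The latter has mean $\operatorname{tr}\Sigma_n$ and variance $2\operatorname{tr}\Sigma_n^2=O(n)$. So, with probability tending to 1, $\Omega_n$ holds and $\|f-\tilde f_n\|^2\ge\operatorname{tr}\Sigma_n-n^{2/3}$. It follows that

$$n\,\mathbf E\sigma_Z^2(\Xi_n)-o(n)\le\mathbf E\big[\|f-\tilde f_n\|^2;\Omega_n\big]\le\tfrac12\big(\kappa(m)+o(1)\big)L\pi^{-2m}n .$$

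Let $L$ decrease to $\pi^{2m}J_m(Z)$. ∎

The second lemma compares two orders of smoothness, in the spirit of constrained risk inequalities [5]. Let $\mathcal R_n$ consist of $U_n$ and the randomness of the method.

**Lemma 2** *Consider a one-stage method with $\kappa(m),\kappa(m')<\infty$. Let $\phi\in H^m(\mathbb R)$ and $\psi\in H^{m'}(\mathbb R)$ be random functions independent of $\mathcal R_n$. Let $g_n\in H^1(\mathbb R)$ be random functions vanishing on $\Xi_n$. Denote by $\tau_n$ the total variation distance between the laws of $(\mathcal R_n,\phi-g_n)$ and $(\mathcal R_n,\psi)$. Then for each $R>0$, as $n\to\infty$,*

$$\big(\mathbf E\min\{\|g_n\|^2,R^2\}\big)^{1/2}\le\big(\tfrac12\kappa(m)\mathbf E\|\phi\|_m^2\big)^{1/2}+\big(\tfrac12\kappa(m')\mathbf E\|\psi\|_{m'}^2\big)^{1/2}+R\sqrt{\tau_n}+o(1).$$

*Proof.* Given $\varphi\in H^1(\mathbb R)$, apply the method to $f=\sqrt n\,\chi_n\,\varphi(\cdot-U_n)$. Extend the output by zero and put $\mathcal A_n\varphi=n^{-1/2}\tilde f_n(\cdot+U_n)$. This depends only on $\mathcal R_n$ and on the values of $\varphi$ on $\Xi_n$.

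If $\varphi\in H^m$, then $\chi_n(\cdot+u)\varphi\to\varphi$ in $H^m$, uniformly for $u\in[\sqrt n,n-\sqrt n]$. For $U_n$ in this range and any fixed $L>\|\varphi^{(m)}\|^2$, we thus have $f\in\mathscr W_n^m(L)$ for large $n$. With the metric $d(\varphi,\varphi')=\min\{\|\varphi-\varphi'\|,R\}$, this gives

$$\limsup_n\mathbf E\,d(\varphi,\mathcal A_n\varphi)^2\le\tfrac12\kappa(m)\|\varphi\|_m^2 .$$

By the reverse Fatou lemma we may average this bound over $\phi$, and its analogue for $m'$ over $\psi$. Since $\mathcal A_n\phi=\mathcal A_n(\phi-g_n)$,

$$\min\{\|g_n\|,R\}\le d(\phi,\mathcal A_n\phi)+d\big(\phi-g_n,\mathcal A_n(\phi-g_n)\big).$$

The last term has second moment at most $\mathbf E\,d(\psi,\mathcal A_n\psi)^2+R^2\tau_n$. Minkowski's inequality completes the proof. ∎

*Proof of necessity in Theorem 3.* We may assume $\gamma_m,\gamma_{m'}<\infty$. Fix a nonzero $w\in C_c^\infty(\mathbb R)$ and $\delta>0$. Let $Z$ have a positive spectral density, and let $\beta$ be independent and uniform on $[0,2\pi]$. Put

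$$\phi=w\,[\cos(\pi(1+t)x+\beta)+\delta Z],\qquad\psi=w\,[\cos(\pi(1-t)x+\beta)+\delta Z].$$

Let $\zeta_n$ be the first nonnegative point of $\Xi_n$, or 0 if there is none. The function

$$e_n(x)=\cos(\pi(1+t)x+\beta)-\cos(\pi(1-t)x-\beta-2\pi\zeta_n)$$

vanishes on $\mathbb Z+\zeta_n$. Its values on $\Xi_n\cap\operatorname{supp}w$ therefore tend to zero in probability. These points are $\frac12$-separated with probability tending to 1, so their covariance matrices have bounded inverses. Hence the interpolant $r_n$ of these values with least Cameron–Martin norm satisfies $|r_n|_Z\to0$ in probability.

Take $g_n=w(e_n-r_n)$. Given $\mathcal R_n$, the phase $-\beta-2\pi\zeta_n$ is uniform modulo $2\pi$. Thus $\tau_n\le\mathbf E\min(1,|r_n|_Z/\delta)\to0$. With $R=2\|w\|$, the left-hand side in Lemma 2 tends to $\|w\|$, because $\zeta_n$ is asymptotically uniform on $[0,1]$.

Let $\delta\to0$. Then replace $w$ by $w(\cdot/y)$ and let $y\to\infty$. We have

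$$\frac{\mathbf E\|\phi\|_m^2}{\|w\|^2}\to\frac{(1+t)^{2m}}2,\qquad\frac{\mathbf E\|\psi\|_{m'}^2}{\|w\|^2}\to\frac{(1-t)^{2m'}}2,$$

and (1) follows. ∎

## 6. Potential of a design

For any design, the mean measure of $\Xi_n$ is at most Lebesgue measure, so the sequence $\Xi_n$ is tight. Call any subsequential limit $\Xi$ a *limit design*. It has intensity at most 1 and may have multiple points. It is stationary, since the laws of $U_n$ and $U_n+x$ merge in total variation.

Blaschke products are a classical source of extremal functions for the recovery of analytic functions [8]. We use them for Sobolev balls. For $y>0$ put

$$B_y(z)=e^{\pi y}\prod_{x\in\Xi}\operatorname{sgn}(x)\tanh\frac{\pi(x-z)}{4y},\qquad|\operatorname{Im}z|<2y .$$

Almost surely this function is holomorphic, is real on $\mathbb R$, and has zero set $\Xi$, counted with multiplicity. Moreover $|B_y|\le e^{\pi y}$ for $|\operatorname{Im}z|\le y$, with equality on the two boundary lines.

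For an integrable function $W$ of $\Xi$, write $W(x)=W(\Xi-x)$ and $k*W=\int k(x)W(-x)\,dx$. Let $\mathcal I$ be the invariant $\sigma$-field. By the mean ergodic theorem, for $k\in L^1(\mathbb R)$,

$$\frac1y\int k(x/y)W(x)\,dx\to\mathbf E[W\mid\mathcal I]\int k(x)\,dx\quad\text{in }L^1,\qquad y\to\infty. \tag{4}$$

Put $G_y(x)=-\log|\tanh(\pi x/4y)|$. Its Fourier transform is $\pi\tanh(y\omega)/\omega$, and in particular $\int G_y=\pi y$. Define

$$\ell_y=\log B_y(0)=\int G_y(x)\,[dx-\Xi(dx)].$$

For $0<t<1$ let $p_{t,y}$ be the Poisson kernel of the lower edge of the strip $0<\operatorname{Im}z<y$, taken at height $ty$. It has mass $1-t$ and Fourier transform $\sinh((1-t)y\omega)/\sinh(y\omega)$. Poisson's formula, applied to each factor of $B_y$, gives

$$\log|B_y(x+ity)|=\pi ty+(p_{t,y}*\ell_y)(x). \tag{5}$$

Finally, let $P_t(x)=t/[\pi(x^2+t^2)]$, and let $Q_y$ be the convolution of $P_y$ with $(2y)^{-1}\operatorname{sech}(\pi x/2y)$. Then $Q_y$ is a probability density and

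$$\hat Q_y(\omega)=\frac{e^{-y|\omega|}}{\cosh y\omega}=1-\tanh(y|\omega|).$$

**Lemma 3** *If $\liminf_{y\to\infty}\mathbf E|\ell_y|<\infty$, then $\ell_y$ converges in $L^1$ to a random variable $V$. It satisfies $\mathbf E[V\mid\mathcal I]=0$ and $\ell_y=V-Q_y*V$ for every $y$.*

*Proof.* We have $\mathbf E[\ell_y\mid\mathcal I]=\pi y(1-\lambda)$, where $\lambda$ is the conditional intensity of $\Xi$ given $\mathcal I$. The assumption forces $\lambda=1$. Comparing the Fourier transforms of the kernels gives

$$\ell_Y-Q_y*\ell_Y=\ell_y-Q_Y*\ell_y .$$

By (4), the right-hand side tends to $\ell_y$ in $L^1$ as $Y\to\infty$.

We now use the argument of Lin and Sine [11]. Take a weak\* cluster point $\eta\in(L^1)^{**}$ of a bounded sequence $\ell_{Y_k}$ with $Y_k\to\infty$. By the Yosida–Hewitt decomposition [13], $\eta=V+\eta_0$, where $V\in L^1$ and $\|\eta_0+r\|=\|\eta_0\|+\|r\|_{L^1}$ for all $r\in L^1$.

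Let $\mathcal Q$ be the second adjoint of the contraction $W\mapsto Q_y*W$. Then $\eta-\mathcal Q\eta=\ell_y$. Equivalently, $\mathcal Q\eta_0=\eta_0+r$ with $r=V-Q_y*V-\ell_y$. Since $\|\mathcal Q\|\le1$, we get $r=0$.

Subtracting $\mathbf E[V\mid\mathcal I]$ from $V$ preserves this identity. Now (4) gives $\ell_y\to V$. ∎

We call $V$ the *potential* of $\Xi$ and define

$$D(\Xi)=\tfrac12\mathbf E\,e^{2V}.$$

If the assumption of Lemma 3 fails, we put $D(\Xi)=\infty$. The next proof shows that a design with finite $D$ has a periodic component. A related phenomenon for bounded charge fluctuations was found in [2].

**Lemma 4** *We have $D(\Xi)\ge1$, and equality is possible only if $\Xi$ has the law of $\mathbb Z+\zeta$.*

*Proof.* Assume $D(\Xi)<\infty$. The kernel $Q_y$ extends holomorphically to $|\operatorname{Im}z|<y$, with quadratic decay on closed substrips. For integer $y$ consider

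$$B_y(z)\exp\Big\{\int Q_y(z-x)V(x)\,dx\Big\},\qquad|\operatorname{Im}z|<y .$$

These functions are real on $\mathbb R$ and positive at 0. By Lemma 3, they all have modulus $e^{V(x)}$ almost everywhere on $\mathbb R$. They are therefore restrictions of one entire function $S$, whose zero set is $\Xi$. Formula (5) and the identity

$$\hat p_{t,y}(\omega)[1-\hat Q_y(\omega)]+\cosh(ty\omega)\hat Q_y(\omega)=e^{-ty|\omega|}$$

show that

$$|S(x+it)|=\exp\{\pi t+(P_t*V)(x)\},\qquad t>0 .$$

Jensen's inequality gives $e^{2P_t*V}\le P_t*e^{2V}$. By (4), as $t\to\infty$ the right-hand side converges in $L^1$ and $P_t*V\to0$. Uniform integrability yields

$$e^{-2\pi t}\,\mathbf E|S(it)|^2\to1,\qquad t\to\infty. \tag{6}$$

A translation of $\Xi$ translates $S$ up to a sign, and $\mathbf E|S(z)|^2$ is locally bounded. Hence $\mathbf E\,S(z)S(z')$ is an entire function of $z-z'$, positive definite on $\mathbb R$. Its spectral measure $\nu$ is symmetric, has total mass $\mathbf Ee^{2V}$, and satisfies

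$$\mathbf E|S(it)|^2=\int\cosh(2t\omega)\,\nu(d\omega).$$

By (6), $\nu$ is supported in $[-\pi,\pi]$ and $\nu(\{-\pi,\pi\})=2$. So $\mathbf Ee^{2V}\ge2$.

In case of equality $\nu$ has no other mass, and $S''+\pi^2S=0$ almost surely. Then $\Xi$ is a translate of $\mathbb Z$, and the translation is uniform by stationarity. ∎

**Example.** Let $\Xi=\{k+\zeta+\varepsilon_k\}$, where the $\varepsilon_k$ are bounded, centered, i.i.d. with variance $\alpha^2$, and independent of $\zeta$. For $\alpha=0$, Poisson summation gives $V=\log|2\sin\pi\zeta|$. In general, the bounds $|G_y'(x)|\le1/|x|$ and $|G_y''(x)|\le C/x^2$ allow a termwise passage to the limit, and

$$e^V=\Big|2\sin\pi\zeta\prod_k\Big(1+\frac{\varepsilon_k}{k+\zeta}\Big)\Big|.$$

Given $\zeta$, the partial products form an $L^2$-bounded martingale. Therefore

$$D(\Xi)=2\,\mathbf E|\sin\pi(\zeta+i\alpha)|^2=\cosh(2\pi\alpha).$$

## 7. Interpolation on arbitrary designs

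The lower bounds in Theorems 1 and 2 follow from a more precise statement.

**Theorem 4** *Let $\Xi$ be any limit design of $X_n$.*

*(i) For a two-stage method, in which everything except $X_n$ may depend on $m$ and $L$,*

$$\liminf_{m\to\infty}\kappa(m)\ge D(\Xi).$$

*(ii) For a one-stage method,*

$$\limsup_{m\to\infty}\kappa(m)\ge4D(\Xi).$$

The idea is that, near the frequencies $\pm\pi$, the function $B_y$ looks like a pure sinusoid, as it does for the grid. The rest of $B_y$ can be hidden under a Gaussian process with a small Sobolev norm.

Put $w_y(z)=e^{-z^2/y^2}$. For $0<s<1$ let $Z_{s,y}$ have the spectral density

$$F(\omega)=\frac y{e^{-2\pi sy}\cosh(2sy\omega)+e^{-2\pi y}\cosh(2y\omega)},$$

and denote its Cameron–Martin norm by $|\cdot|_{s,y}$. Suppose that $g$ is real on $\mathbb R$ and holomorphic on $|\operatorname{Im}z|\le y$, with Gaussian decay there. Plancherel's theorem gives

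$$|g|_{s,y}^2=\frac1y\sum_{t\in\{s,1\}}e^{-2\pi ty}\int|g(x+ity)|^2dx . \tag{7}$$

If $m=\pi\mu y$ with $s<\mu<1$, then

$$(\omega/\pi)^{2m}\le e^{2\mu y(|\omega|-\pi)},\qquad F(\omega)\le2y\min_{t\in\{s,1\}}e^{-2ty(|\omega|-\pi)} .$$

Integrating these inequalities, we obtain

$$J_m(Z_{s,y})+\frac1y\mathbf E\|w_yZ_{s,y}\|_m^2\le C\Big(\frac1{\mu-s}+\frac1{1-\mu}\Big) \tag{8}$$

with an absolute constant $C$. For the second term we also used

$$\mathbf E\|w_yZ_{s,y}\|_m^2=\frac1{4\pi^2}\iint|\hat w_y(v)|^2F(\omega)\Big(\frac{\omega+v}\pi\Big)^{2m}dv\,d\omega,\qquad\int|\hat w_y(v)|^2e^{2y|v|}dv\le Cy .$$

We shall apply Lemmas 1 and 2 to functions built from the product $B_y$ of $\Xi_n$, and then let $n\to\infty$ along the subsequence defining $\Xi$, with $y$ fixed. These products converge in law, locally uniformly, to the product of $\Xi$. Indeed, products over $|x|<N$ converge by vague convergence. The remaining factors tend to 1 in probability as $N\to\infty$, uniformly in $n$, because of the bound on the mean measures.

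All expressions below depend continuously on $B_y$, since $|B_y|\le e^{\pi y}$ in the closed strip and $w_y$ has Gaussian decay. The resulting inequalities therefore hold with $\Xi$ in place of $\Xi_n$.

**Lemma 5** *In the setting of Theorem 4(i), if $\liminf_m\kappa(m)<\infty$, then $\Xi$ has a potential.*

*Proof.* Take $s=1/2$, $y=4m/(3\pi)$ and $g=B_yw_y$. Lemma 1 and (8) give

$$\mathbf E\big[B_y(0)^2/|g|_{s,y}^2\big]\le C\kappa(m).$$

The term $t=1$ in (7) is an absolute constant. To bound the term $t=1/2$, use the Cauchy–Schwarz inequality in the frequency domain together with $\cosh^2a\le\cosh2a$. This gives $|g|_{s,y}^2\le C(1+y^{-1/2}\|g\|)$.

Put $b_k=\big(y^{-1}\int_{ky}^{(k+1)y}B_y(x)^2dx\big)^{1/2}$. By stationarity we may move the origin to any $x\in[0,y]$ and average over $x$. We get

$$\mathbf E\,\frac{b_0^2}{1+\sum_ke^{-(|k|-1)_+^2}\,b_k}\le C\kappa(m).$$

The $b_k$ are bounded and identically distributed. Another application of the Cauchy–Schwarz inequality gives $(\mathbf Eb_0)^2\le C\kappa(m)(1+\mathbf Eb_0)$, and hence $\mathbf Eb_0\le C(1+\kappa(m))$.

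Since the intensity is at most 1, we have $\mathbf E\ell_y\ge0$. Thus

$$\mathbf E|\ell_y|\le2\mathbf E\ell_y^+\le2\mathbf EB_y(0)\le2\mathbf Eb_0\le C(1+\kappa(m)),$$

and Lemma 3 applies. ∎

Define a real phase $\vartheta$ by $e^{i\vartheta}=e^{-\pi y}B_y(iy)$, and put

$$r_{a,\beta}(x)=\big[B_y(x)-2\cos(\pi x-\vartheta)\big]\,w_y(x)\cos(ax/y+\beta).$$

**Lemma 6** *If $\Xi$ has a potential, then for fixed $s\in(0,1)$ and $a\ge0$,*

$$\sup_{\beta\in\mathbb R}|r_{a,\beta}|_{s,y}\to0\quad\text{in probability as }y\to\infty .$$

*Proof.* The function $u(z)=B_y(yz)e^{i\pi yz}$ has no zeros in $0<\operatorname{Im}z<2$, and $u(i)=e^{i\vartheta}$. The harmonic function $\log|u|$ vanishes on $\operatorname{Im}z=1$, so it is odd about this line.

By (4), (5) and Lemma 3, $\mathbf E\big|\log|u(x+it)|\big|$ tends to zero for each $t\in(0,2)$. It does not depend on $x$ and is at most $2\mathbf E|V|$. The interior gradient estimate for harmonic functions, on discs of radius $s/2$, now gives

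$$\sup_{s\le\operatorname{Im}z\le1}\mathbf E|\Psi'(z)|\to0,\qquad\Psi=\log\frac u{u(i)},\quad\Psi(i)=0 .$$

Consequently the random variable

$$\Delta=\int_s^1|\Psi'(it)|\,dt+\sum_{t\in\{s,1\}}\int\frac{|\Psi'(x+it)|}{(1+|x|)^{3/2}}\,dx$$

tends to zero in $L^1$. For $z=x+it$ with $t\in\{s,1\}$, we have $|\Psi(z)|\le\Delta(1+|x|)^{3/2}$ and

$$e^{-\pi ty}\big|B_y(yz)-2\cos(\pi yz-\vartheta)\big|\le|e^{\Psi(z)}-1|+e^{-2\pi ty}.$$

By (7), uniformly in $\beta$,

$$|r_{a,\beta}|_{s,y}^2\le C_a\int\Big(e^{\Delta(1+|x|)^{3/2}}-1+e^{-2\pi sy}\Big)^2e^{-2x^2}dx .$$

The right-hand side tends to zero in probability. ∎

*Proof of Theorem 4(i).* We may assume $\liminf\kappa(m)<\infty$, so that $V$ exists. Fix $\mu\in(0,1/2)$ and $\delta>0$, and put $y=m/(\pi\mu)$ and $s=\mu/2$. Consider the stationary process

$$Z(x)=Z_1(x)\cos\pi x+Z_2(x)\sin\pi x+\delta Z_{s,y}(x),$$

where the three processes are independent and $Z_1,Z_2$ have covariance $w_y$. Let $\xi$ be a standard normal variable. By (8), as $m\to\infty$,

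$$J_m(Z)\le\mathbf E\big(1+\sqrt2\mu\xi/m\big)^{2m}+C_\mu\delta^2\to e^{4\mu^2}+C_\mu\delta^2 .$$

The function $B_yw_y=2w_y\cos(\pi x-\vartheta)+r_{0,0}$ vanishes on the design. Since $|w_y|_{Z_1}=1$, we have $|B_yw_y|_Z^2\le4+\delta^{-2}|r_{0,0}|_{s,y}^2$. Lemma 1 yields

$$\tfrac12\kappa(m)J_m(Z)\ge\mathbf E\,\frac{e^{2\ell_y}}{4+\delta^{-2}|r_{0,0}|_{s,y}^2}.$$

By Lemmas 3 and 6 and Fatou's lemma, the lower limit of the right-hand side is at least $\frac14\mathbf Ee^{2V}$. Let $\delta\to0$ and then $\mu\to0$. ∎

*Proof of Theorem 4(ii).* Assume $\bar\kappa=\limsup\kappa(m)<\infty$, so that again $V$ exists. Fix $a\ge2$ and $\delta,R>0$. Put

$$\mu=a^{-2},\qquad s=\mu/2,\qquad y=m/(\pi\mu),\qquad m'=\lceil\pi y/2\rceil .$$

Let $\beta$ be an independent uniform phase, and define

$$\begin{aligned}
\phi&=w_y^2\cos\big((\pi+a/y)x+\beta\big)+\delta w_yZ_{s,y},\\
\psi&=w_y^2\cos\big((\pi-a/y)x+\beta\big)+\delta w_yZ_{s,y},\\
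g&=B_y\,w_y^2\cos(ax/y+\vartheta+\beta).
\end{aligned}$$

The function $g$ vanishes on the design. The product formula for cosines gives

$$\phi-g=w_y^2\cos\big((\pi-a/y)x+\pi-2\vartheta-\beta\big)+w_y\big(\delta Z_{s,y}-r_{a,\vartheta+\beta}\big).$$

Given $\mathcal R_n$, the phase $\pi-2\vartheta-\beta$ is uniform modulo $2\pi$. Hence

$$\tau_n\le\mathbf E\min\big(1,|r_{a,\vartheta+\beta}|_{s,y}/\delta\big).$$

By Lemma 6, this bound tends to zero when first $n\to\infty$ and then $m\to\infty$.

We apply Lemma 2 with $R\sqrt y$ in place of $R$, and estimate its other terms. Put $c=\sqrt\pi/4$. For any integer $j\ge1$,

$$\frac1y\mathbf E\big\|w_y^2\cos\big((\pi\pm a/y)x+\beta\big)\big\|_j^2=c\,\mathbf E\Big(1+\frac{\sqrt2\xi\pm a}{\pi y}\Big)^{2j}.$$

Together with (8), this gives

$$\limsup_m\frac{\mathbf E\|\phi\|_m^2}y\le ce^{2/a+4/a^4}+C_a\delta^2,\qquad\limsup_m\frac{\mathbf E\|\psi\|_{m'}^2}y\le ce^{1-a}+C_a\delta^2 .$$

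Next let $W_y=\min(e^{2\ell_y},R^2)$, which tends in $L^1$ to $W=\min(e^{2V},R^2)$. Since $\int e^{-4x^2}dx=2c<1$,

$$\min\Big\{\frac{\|g\|^2}y,R^2\Big\}\ge\frac1y\int W_y(x)\,e^{-4x^2/y^2}\cos^2(ax/y+\vartheta+\beta)\,dx .$$

Write $\cos^2\theta=\frac12+\frac12\operatorname{Re}e^{2i\theta}$, bound the oscillating integral by its modulus, and apply (4). The expectation of the right-hand side then has lower limit at least $c(1-e^{-a^2/4})\mathbf EW$.

Letting $n\to\infty$, $m\to\infty$ and $\delta\to0$, in this order, we arrive at

$$\big[(1-e^{-a^2/4})\mathbf EW\big]^{1/2}\le\big(\tfrac12\bar\kappa\,e^{2/a+4/a^4}\big)^{1/2}+\big(\tfrac12\bar\kappa\,e^{1-a}\big)^{1/2}.$$

Now let $a\to\infty$ and then $R\to\infty$. The result is $\bar\kappa\ge2\mathbf Ee^{2V}=4D(\Xi)$. ∎

*Proofs of Theorems 1 and 2.* The upper bounds were proved in Sections 3 and 4. The lower bounds follow from Theorem 4 and Lemma 4.

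Suppose that $\limsup\kappa(m)\le4$ in the one-stage case, or that $\liminf\kappa(m)\le1$ in the two-stage case. Then every limit design has $D=1$, and so has the law of $\mathbb Z+\zeta$. By tightness, the design is asymptotically equidistant.

In the one-stage case Theorem 3 now applies with $\gamma_m=\kappa(m)$. Letting $m'\to\infty$ and then $t\to0$ in (1) gives $\kappa(m)\ge4$ for every $m$. ∎

## 8. Interpolation of stationary Gaussian processes

For known $m$, the minimax errors of [9] for functions and for Gaussian processes coincide. For unknown $m$ the two problems separate. Extra points chosen in advance cannot remove the factor 4 for functions, but they suffice for processes.

Let $\mathscr F(m,L)$ be the class of centered stationary Gaussian processes with $\mathbf E[f^{(m)}(0)]^2\le L$.

**Theorem 5** *Suppose that $f$ is observed on the infinite grid $h\mathbb Z+\zeta$ and at $k_T$ independent uniform points of $[0,T]$, where $k_T\to\infty$. There is an estimate $\tilde f$, not depending on $m$ or $L$, such that for all $m$ and $L$*

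$$\limsup_{T\to\infty}\sup_{f\in\mathscr F(m,L)}\mathbf E\,\frac1T\int_0^T[f(x)-\tilde f(x)]^2dx\le\rho_h(m,L).$$

*Proof.* Let $M=\lceil\log k_T\rceil$. For $j\le M$ replace $\Phi_j$ in (3) by $\frac12+(1+1/M)(\Phi_j-\frac12)$, clipped to $[0,1]$. This multiplies $1-\Phi_j$ by at most $1+1/M$ and makes it vanish on $[0,1/(M+1)]$. The corresponding kernels decay as $x^{-2}$, so the interpolation series converge. Let $e_j$ be their errors.

The computation leading to (2), applied to the spectral representation of $f$, gives

$$\mathbf Ee_m(x)^2\le(1+1/M)^2\rho_1(m,L).$$

Given $\zeta$, each $e_j(x)$ is Gaussian. Its transfer function is bounded by 2 and vanishes for $|\omega|\le\pi/(M+1)$. Its variance is therefore at most $4L(M+1)^{2m}$.

It follows that the average of $e_j^2$ over the extra points differs from $T^{-1}\int_0^Te_j^2$ by $O(M^{2m}k_T^{-1/2})$ in $L^1$, uniformly over $\mathscr F(m,L)$. Choose the interpolant with the smallest average. Its risk exceeds that of the $m$th interpolant by at most $O(M^{2m+1}k_T^{-1/2})=o(1)$. ∎

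## 9. Conclusion

For univariate Sobolev balls on a growing interval, a design that has to serve all orders of smoothness optimally must be asymptotically equidistant. If the estimate does not know the order either, and all points are chosen in advance, the best worst-case loss factor is 4, and sinc interpolation attains it. A slowly growing number of sequential points restores the constant of Golubev and Krymova for every order.

We have not determined the best design for a single known $m$, nor the optimal constant when a positive fraction of the points may be chosen sequentially.
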